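\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Approximation of Chance-Constrained Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chance constraint asks that the random total weight of a selection exceed a budget with probability at most $\alpha$. We study monotone submodular maximization under such a constraint. For uniform weights with different means and a common dispersion, Doerr et al.\ proved the ratio $(1/2-o(1))(1-1/e)$ as the budget grows. We give a deterministic polynomial-time algorithm that attains $1-1/e$ of the chance-constrained optimum, with no error term. This ratio is best possible. It holds for all independent nonnegative log-concave weights, including uniform weights with arbitrary means and dispersions. The budget is arbitrary, $\alpha$ may be exponentially small, and neither is relaxed.
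\end{abstract}

\section{Introduction}
The cost of an item is often known only after the item has been selected. A chance constraint handles this by accepting a selection if it stays within the budget with a prescribed probability. When costs are deterministic and the objective is monotone submodular, the best ratio achievable in polynomial time is $1-1/e$ \cite{Svi,Feige,NW}. It is natural to ask whether random costs make the problem harder to approximate. We show that for log-concave costs they do not.

\subsection{Our Results}
We maximize a monotone submodular function $f$ over the sets $S\subseteq V$ with $\Pr[W(S)>B]\le\alpha$, where $W(S)$ is a sum of independent random weights. We assume that $\alpha$ is bounded away from $1$, for instance $\alpha\le1/2$.

Our main result, Theorem~\ref{thm:main}, is a deterministic $(1-1/e)$-approximation for nonnegative log-concave weights. This class contains the uniform, triangular, exponential and truncated normal laws, and each element may have its own law. The output satisfies the chance constraint, and it is compared with the best set that satisfies this same constraint. The algorithm needs tail probabilities only for sums of constantly many weights. For uniform weights these have a closed form, so the algorithm is polynomial in the bit length of the input (Theorem~\ref{thm:uniform}). The degree of the polynomial is a very large constant, so the result determines the approximation threshold but does not give a practical method.

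Partial enumeration leaves enough room in the ratio $1-1/e$ to give up a constant number of elements of an optimal solution. The usual Chernoff and Chebyshev surrogates can give up about $\sqrt k$ of its $k$ elements. We therefore use a sharpened Chernoff bound that is exact at the optimum. Up to the cost of constantly many elements, this bound is controlled by two additive quantities. A greedy algorithm keeps one solution for each pair of values of these quantities, and we analyze it by a stopped random walk.

The guarantee of Doerr et al.\ \cite{DDNNS} is stated against another benchmark, the optimum for the expected weights. That optimum can be twice the value of every feasible set. As a complement, we improve their ratio against this benchmark to the optimal $1/2-o(1)$, again for arbitrary means and bounded dispersions (Theorem~\ref{thm:det}).

\subsection{Related work}
Doerr, Doerr, Neumann, Neumann and Sutton \cite{DDNNS} analyze greedy algorithms for uniform weights with a common dispersion, fixed $\alpha$ and $B=\omega(1)$. They obtain $(1-o(1))(1-1/e)$ for equal means and $(1/2-o(1))(1-1/e)$ for different means. Neumann and Neumann \cite{NN} match these bounds with an evolutionary algorithm. Yan et al.\ \cite{Yan} obtain $1/2-o(1)$ for equal means and different dispersions. They leave open the case in which both vary, and the case of other distributions. Chen and Maehara \cite{CM} give randomized algorithms with ratio $1-1/e-O(\eps)$. One is for normal weights. The other allows arbitrary distributions, but relaxes the budget and the probability. To our knowledge, no earlier algorithm reaches even $1-1/e-\eps$ for general uniform weights without such a relaxation.

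For linear objectives, Goyal and Ravi \cite{GR} give an approximation scheme for normal weights. De \cite{De} treats weights of bounded kurtosis, which include log-concave ones, with the exact budget but with probability $\alpha+\eps$.

Several of our tools come from earlier work. Guessing the elements of large variance and applying the Berry--Esseen theorem to the others is the approach of \cite{De}. We apply it after exponential tilting, as in the classical sharp large deviation estimates \cite{BR}. Logarithmic moment generating functions serve as item sizes in \cite{KRT}. Guessing the most valuable elements goes back to \cite{KMN,Svi}. The table of greedy solutions is a variant of the greedy dynamic program of Mizrachi et al.\ \cite{MSSU}, who prove the ratio $1/e-\eps$ with it for packing constraints. We allow repeated elements and analyze the table differently. Theorem~\ref{thm:det} adapts the Greedy+Max argument of \cite{YZA}, which is also used in \cite{Yan}.

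Section~\ref{sec:problem} defines the problem and the algorithms and states the probabilistic tools. Section~\ref{sec:conditions} develops the sharpened Chernoff bound. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:uniform} treats uniform weights.

\section{Chance-Constrained Submodular Functions}\label{sec:problem}
Let $|V|=n$ and let $f\colon2^V\to\mathbb R_{\ge0}$ be given by a value oracle. Write $f(s\mid S)=f(S\cup\{s\})-f(S)$. We assume that $f$ is monotone and submodular, that is, $f(s\mid S)\ge f(s\mid S')\ge0$ for $S\subseteq S'$.

A random variable is \emph{log-concave} if it is constant or has a log-concave density. The weights $W(s)$ are independent, nonnegative and log-concave, with given means $a(s)$ and variances $\sigma(s)^2$. Elements of weight zero can be added to every solution, so we assume $a(s)>0$. Quantities attached to elements are extended to sets by summation. Given $B>0$, a set $S$ is \emph{feasible} if
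\[
\Pr[W(S)>B]\le\alpha .
\]
Let $\OPT$ be a feasible set of maximum value. Throughout, $\gamma\in(0,1)$ is fixed and $0<\alpha\le1-\gamma$.

We measure the input by an integer $\ell\ge n$ such that $B$, $\alpha$, $\gamma$, all $a(s)$ and all nonzero $\sigma(s)$ lie in $[2^{-\ell},2^\ell]$. The distributions are accessed through a \emph{tail oracle}, which returns $\Pr[W(A)>b]$ for sets $A$ of at most $4K$ elements. The constant $K$ depends only on $\gamma$ and is fixed in \eqref{eq:K}. In this model, comparisons, arithmetic, rounding, $\exp$ and $\ln$ have unit cost. Bit complexity is treated in Section~\ref{sec:uniform}.

We also use multisets, and write $+$ for their union with multiplicities. The function $f$ ignores multiplicities. We write $t_+=\max\{t,0\}$.

\subsection{Greedy Algorithms}
The table greedy algorithm (TGA, Algorithm~\ref{alg:tga}) receives a base set $G$ and a set $U$ of candidates. Each $s\in U$ has labels $x(s),y(s)\in\frac1n\mathbb Z$ with
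\begin{equation}\label{eq:range}
x(s)>0\qquad\text{and}\qquad 0\le y(s)\le x(s)\le1/2 .
\end{equation}
The table has a cell for each $(x,y)\in(\frac1n\mathbb Z)^2$ with $0\le y\le x\le2n$. A filled cell holds a multiset over $U$ whose labels sum to $(x,y)$. The TGA makes $O(n^5)$ value queries.

\begin{algorithm}[ht]
\caption{Table Greedy Algorithm (TGA)}\label{alg:tga}
$T[0,0]\leftarrow\emptyset$, and all other cells are unfilled\;
\ForEach{filled cell $(x,y)$, in order of increasing $x$}{
 \ForEach{$s\in U$ with $x+x(s)\le2n$}{
  $z\leftarrow(x+x(s),\,y+y(s))$ and $S\leftarrow T[x,y]+s$\;
  \lIf{$z$ is unfilled or $f(G+S)>f(G+T[z])$}{$T[z]\leftarrow S$}
 }
}
\Return{$T$}\;
\end{algorithm}

The labels come from truncated and rounded weights. Put
\[
M=20\ell,\qquad \eps=\frac1{16n^2},\qquad J=\frac{2M}{\eps},\qquad \zeta=2^{-9\ell}.
\]
Let $W'(s)$ be $W(s)$ conditioned on $W(s)\le Ma(s)$. We try all parameter pairs
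\begin{equation}\label{eq:grid}
\mu\in\{2^i(1+j/J): |i|\le3\ell,\ 0\le j<J\},\qquad
\theta\in\{2^i:-3\ell\le i\le6\ell\},
\end{equation}
where $i,j$ are integers. For such a pair let $d=2(e^\theta-1)$ and $h=\eps\theta/(2\mu)$.

For each $s$ with $\mu a(s)\le\theta$, let $\overline W(s)$ be $W'(s)$ rounded up to a multiple of $h$. It takes values in $\{0,h,\dots,Jh\}$, and the tail oracle gives its law. Let $\bar c(s)=\ln E[e^{\mu\overline W(s)}]$. Let $\bar v(s)$ be the variance of $\mu\overline W(s)$ after its law is reweighted by $e^{\mu\overline W(s)-\bar c(s)}$. Compute numbers $\tilde x$ and $\tilde y$ within $1/4$ of $n\bar c(s)/\theta$ and $n\bar v(s)/d^2$, respectively, and set
\begin{equation}\label{eq:labels}
x(s)=\frac{\lceil\tilde x+1/2\rceil}{n},\qquad
y(s)=\frac{\lfloor\tilde y-1/2\rfloor_+}{n}.
\end{equation}
If $\theta>n$, we do not compute $d$ or $\tilde y$, and set $y(s)=0$ instead.

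For a set $S$ of such elements that is disjoint from $G$, we use the surrogate
\[
\widehat{\Pr}(G,S)=\Pr[W(G)+\overline W(S)>B]+\zeta .
\]
It is computed by convolving the laws of the $\overline W(s)$ and making at most $nJ+1$ oracle calls for $G$. The enumerating table greedy algorithm (ETGA, Algorithm~\ref{alg:etga}) combines these parts. It also calls Sviridenko's algorithm \cite{Svi}, a deterministic $(1-1/e)$-approximation for constant weights with $O(n^5)$ value queries.

\begin{algorithm}[ht]
\caption{Enumerating Table Greedy Algorithm (ETGA)}\label{alg:etga}
record every feasible set of at most $4K$ elements\;
record the output of Sviridenko's algorithm on $\{s:\sigma(s)=0\}$ with budget $B$\;
\ForEach{$G\subseteq V$ with $|G|=3K$ and each pair $(\mu,\theta)$ in \eqref{eq:grid}}{
 $U\leftarrow\{s\in V\setminus G:\mu a(s)\le\theta\text{ and the labels \eqref{eq:labels} satisfy \eqref{eq:range}}\}$\;
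 \ForEach{filled cell of the table returned by the TGA for $G$ and $U$}{
  $S\leftarrow$ the set of distinct elements in the cell\;
  \lIf{$\widehat{\Pr}(G,S)\le\alpha$}{record $G\cup S$}
 }
}
\Return{a recorded set of largest value}\;
\end{algorithm}

\subsection{Concentration Bounds}
Conditioning on an interval and reweighting by an exponential clearly preserve log-concavity. We need three further standard facts. See \cite{Pre} for (a), \cite{BC} for (b) and \cite{LV} for (c).

\begin{theorem}[Log-concave variables]\label{thm:lc}
Let $Z$ be log-concave with variance $\sigma^2$.
\begin{enumerate}
\item[(a)] The distribution function and the tail function of $Z$ are log-concave. The sum of $Z$ and an independent log-concave variable is log-concave.
\item[(b)] If $\sigma>0$, the supremum of the density of $Z$ lies between $1/(\sqrt{12}\,\sigma)$ and $1/\sigma$.
\item[(c)] $E|Z-E[Z]|^3=O(\sigma^3)$, with an absolute constant.
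\end{enumerate}
\end{theorem}

Let $F_Z$ be the distribution function of $Z$, and let $\dist(Z,Z')=\sup_t|F_Z(t)-F_{Z'}(t)|$. Let $N_w$ be a centered normal variable of variance $w$. Both bounds below can be found in \cite{CGS}.

\begin{theorem}[Berry--Esseen bounds]\label{thm:be}
Let $Z=\sum_iZ_i$ be a sum of independent centered variables, with $\Var[Z]=w>0$ and $\sum_iE|Z_i|^3=m_3$. Then, with absolute constants,
\[
\dist(Z,N_w)=O(m_3/w^{3/2}),\qquad \int|F_Z(t)-F_{N_w}(t)|\,dt=O(m_3/w).
\]
\end{theorem}

\section{Chance Constraint Conditions}\label{sec:conditions}
In this section, the $\xi(s)$ are independent, bounded, nonnegative log-concave variables with positive means. Later they will be multiples of the $W'(s)$. For a multiset $S$, the sum $\xi(S)$ uses an independent copy for each occurrence of an element. Define
\[
c(S)=\ln E[e^{\xi(S)}],\qquad \Gamma(S)=\ln\sup_{b\in\mathbb R}\,e^b\Pr[\xi(S)>b].
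\]
By definition,
\begin{equation}\label{eq:sharp}
\Pr[\xi(S)>b]\le e^{\Gamma(S)-b}\qquad\text{for all }b.
\end{equation}
The Chernoff bound is the same inequality with $c$ in place of $\Gamma$.

Let $Z_S$ have the law of $\xi(S)$ reweighted by $e^{\xi(S)-c(S)}$, and let $v(S)=\Var[Z_S]$. The variable $Z_S$ is distributed as a sum of independent copies of the log-concave variables $Z_s$, $s\in S$. Both $c$ and $v$ are additive. For every interval $I$,
\begin{equation}\label{eq:tilt}
\Pr[\xi(S)\in I]=e^{c(S)}E[e^{-Z_S};\,Z_S\in I].
\end{equation}

Let $\mathcal E$ be an independent exponential variable of mean $1$, and put
\[
Q(Z)=\sup_b E[e^{b-Z};\,Z>b]=\sup_b\Pr[b<Z\le b+\mathcal E].
\]
The second expression shows that $Q$ is invariant under translation and does not increase when an independent variable is added to $Z$. It also shows that $|Q(Z)-Q(Z')|\le2\dist(Z,Z')$.

\begin{lemma}\label{lem:basic}
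For every multiset $S$ and element $s$,
\[
\Gamma(S)=c(S)+\ln Q(Z_S),\qquad
\frac1{\sqrt{12(1+v(S))}}\le Q(Z_S)\le\frac1{\sqrt{1+v(S)}},
\]
and $\sqrt{v(s)}\le2(e^{c(s)}-1)$.
\end{lemma}

\begin{proof}
The identity follows from \eqref{eq:tilt}. The function $b\mapsto E[e^{b-Z_S};Z_S>b]$ is a right-continuous density of $Z_S-\mathcal E$, which is log-concave with variance $1+v(S)$. Theorem~\ref{thm:lc}(b) gives the bounds on $Q$.

For the last claim, assume $u=\sqrt{v(s)}>0$. The variable $Z_s$ is nonnegative with density at most $1/u$. Hence
\[
e^{-c(s)}=E[e^{-Z_s}]=\Pr[Z_s\le\mathcal E]\le E[\min\{1,\mathcal E/u\}]=\frac{1-e^{-u}}u\le\frac1{1+u/2}.
\]
The final step is equivalent to $\tanh(u/2)\le u/2$.
\end{proof}

After suitable scaling, \eqref{eq:sharp} is exact at the level $\alpha$, and $v$ is bounded away from zero. Put $v_0=\frac12(\gamma/64)^3$.

\begin{lemma}\label{lem:exact}
Suppose that $\xi(S)$ has the log-concave density $p$, and that $\Pr[\xi(S)>q]=p(q)=\alpha$ for some $q$. Then $\Gamma(S)=q+\ln\alpha$ and $v(S)\ge2v_0$.
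\end{lemma}

\begin{proof}
Let $X=\xi(S)-q$. Since $0<\alpha<1$, the point $0$ is interior to the support of $X$, and the density is continuous there. The concave function $\ln\Pr[X>t]$ has derivative $-1$ at $0$. Thus $e^t\Pr[X>t]$ is largest at $t=0$, which proves the first claim. It follows that $Q(Z_S)=\alpha/E[e^X]$.

The concave function $\ln F_X$ has derivative $r=\alpha/(1-\alpha)\le1/\gamma$ at $0$. For $0\le t\le\gamma/4$ we get $F_X(t)\le(1-\alpha)e^{rt}\le(1-\alpha)(1+2rt)$, and so $\Pr[X>t]\ge\alpha(1-2t)\ge\alpha/2$. For $t\le0$ we have $\Pr[X>t]\ge\alpha$. Therefore
\[
E[e^X]=\int_{-\infty}^\infty e^t\Pr[X>t]\,dt\ge\alpha(1+\gamma/8),
\]
which gives $Q(Z_S)\le e^{-\gamma/16}$.

Now take $t=\gamma/64$ and $b=E[Z_S]-t$ in the definition of $Q$. Chebyshev's inequality gives $Q(Z_S)\ge e^{-2t}(1-v(S)/t^2)$. Hence $v(S)\ge t^2(1-e^{-\gamma/32})\ge t^3$.
\end{proof}

Next we show that an element contributes a fixed fraction of $c(s)$ to $\Gamma$, provided that the rest of the set has enough variance.

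\begin{lemma}\label{lem:gain}
There is $\kappa=\kappa(\gamma)\in(0,1/2]$ such that, for every multiset $P$ and element $s$ with $v(P)\ge\max\{v_0,v(s)\}$,
\[
\Gamma(P+s)\ge\Gamma(P)+\kappa\,c(s).
\]
\end{lemma}

\begin{proof}
Since $v(P+s)\le2v(P)$, Lemma~\ref{lem:basic} gives $\Gamma(P+s)-\Gamma(P)\ge c(s)-\frac12\ln24$. This is at least $c(s)/2$ if $c(s)\ge4$. Assume now that $c(s)<4$, and put
\[
D=\sqrt{12(1+1/v_0)},\qquad p=\frac1{4D},\qquad \eta=\frac{p\,c(s)}{16}\in(0,p/4).
\]

We claim that $\Pr[\xi(s)<\eta]\le p$. Otherwise $\Pr[\xi(s)\ge\eta]\le e^{-p}$. The tail function is log-concave and $\Pr[\xi(s)\ge0]=1$, so $\Pr[\xi(s)\ge t]\le e^{-pt/\eta}$ for all $t\ge\eta$. Then $\xi(s)$ is stochastically dominated by $\eta+(\eta/p)\mathcal E$. This gives the contradiction $c(s)\le\eta-\ln(1-\eta/p)\le3\eta/p<c(s)$.

The variable $\xi(P)$ is bounded and has a density, so the supremum defining $\Gamma(P)$ is attained at some $b$. There $\Pr[\xi(P)>b]=e^{c(P)-b}Q(Z_P)$. By \eqref{eq:tilt}, Theorem~\ref{thm:lc}(b) and Lemma~\ref{lem:basic},
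\[
\Pr[b<\xi(P)\le b+\eta]\le e^{c(P)-b}\frac{\eta}{\sqrt{v(P)}}\le D\eta\Pr[\xi(P)>b].
\]
As $\xi(s)\ge0$, we obtain
\begin{align*}
\Pr[\xi(P+s)>b+\eta]
&\ge\Pr[\xi(P)>b]-\Pr[\xi(s)<\eta]\,\Pr[b<\xi(P)\le b+\eta]\\
&\ge(1-\eta/4)\Pr[\xi(P)>b].
\end{align*}
Hence $\Gamma(P+s)-\Gamma(P)\ge\eta+\ln(1-\eta/4)\ge\eta/2$, and $\kappa=p/32$ suffices.
\end{proof}

The last lemma of this section compares two multisets with a common part $G$. The elements of $G$ may be arbitrarily large.

\begin{lemma}\label{lem:compare}
There is $C=C(\gamma)\ge1$ with the following property. Let $\theta>0$ and $d=2(e^\theta-1)$. Let $G,R,S$ be multisets with $v(G+R)\ge v_0$ and with $c(s)\le\theta$ for all $s$ in $R+S$. Put $\Delta=(\sqrt{v(R)}-\sqrt{v(S)})_+$. Then
\[
\Gamma(G+S)-\Gamma(G+R)\le c(S)-c(R)+C\theta\,(1+\Delta/d).
\]
\end{lemma}

\begin{proof}
Write $g=v(G)$, $w=v(R)$ and $w'=v(S)$. We first show that
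\begin{equation}\label{eq:Qdiff}
Q(Z_{G+S})\le Q(Z_{G+R})+O\Big(\frac{d+\Delta}{\sqrt{g+w}}\Big).
\end{equation}
If $g+w'<(g+w)/4$, then $\Delta\ge\sqrt{g+w}-\sqrt{g+w'}\ge\frac12\sqrt{g+w}$, and \eqref{eq:Qdiff} follows from $Q\le1$. So assume $g+w'\ge(g+w)/4$.

If $g>0$, the density of $Z_G$ is at most $1/\sqrt g$. For variables $Z,Z'$ independent of $Z_G$, convolution therefore gives
\begin{equation}\label{eq:smooth}
\dist(Z_G+Z,Z_G+Z')\le\min\Big\{\dist(Z,Z'),\ \frac1{\sqrt g}\int|F_Z-F_{Z'}|\Big\}.
\end{equation}
Here and below, a bound with denominator zero is omitted. By Lemma~\ref{lem:basic}, each $s$ in $R+S$ has $\sqrt{v(s)}\le d$. By Theorem~\ref{thm:lc}(c), the absolute third central moments of the $Z_s$ sum to $O(dw)$ over $R$ and to $O(dw')$ over $S$. Theorem~\ref{thm:be} and \eqref{eq:smooth} yield
\begin{align*}
|Q(Z_{G+R})-Q(Z_G+N_w)|&=O\big(d/\sqrt{\max\{g,w\}}\big),\\
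|Q(Z_{G+S})-Q(Z_G+N_{w'})|&=O\big(d/\sqrt{\max\{g,w'\}}\big).
\end{align*}
(The left-hand sides vanish if $w=0$ or $w'=0$, respectively.)

If $w'\ge w$, then $Q(Z_G+N_{w'})\le Q(Z_G+N_w)$. If $w'<w$, coupling the two normal variables by scaling gives $\int|F_{N_w}-F_{N_{w'}}|\le\Delta$. Also $\dist(N_w,N_{w'})\le\Delta/\sqrt{w'}$, because the derivative of $F_{N_1}(t/\sigma)$ in $\sigma$ has absolute value at most $1/\sigma$. By \eqref{eq:smooth}, in both cases
\[
Q(Z_G+N_{w'})\le Q(Z_G+N_w)+O\big(\Delta/\sqrt{\max\{g,w'\}}\big).
\]
All these maxima are at least $(g+w)/8$, so \eqref{eq:Qdiff} follows.

Since $g+w\ge v_0$, Lemma~\ref{lem:basic} gives $1/\sqrt{g+w}\le\sqrt{12(1+1/v_0)}\,Q(Z_{G+R})$. Thus there is $C=C(\gamma)\ge1$ such that, with $t=C(1+\Delta/d)\ge1$,
\[
\frac{Q(Z_{G+S})}{Q(Z_{G+R})}\le1+\frac C2(d+\Delta)=1+t(e^\theta-1)\le e^{t\theta}.
\]
The last step is Bernoulli's inequality. Taking logarithms and using Lemma~\ref{lem:basic} finishes the proof.
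\end{proof}

\section{Log-Concave Weights}\label{sec:main}
With $\kappa$ and $C$ from Lemmas~\ref{lem:gain} and~\ref{lem:compare}, we fix
\begin{equation}\label{eq:K}
K=\lceil120\,C^2/\kappa\rceil .
\end{equation}

\begin{theorem}\label{thm:main}
Let the weights be independent, nonnegative and log-concave, let $B>0$, and let $0<\alpha\le1-\gamma$. The ETGA returns a set $S$ with
\[
\Pr[W(S)>B]\le\alpha\qquad\text{and}\qquad f(S)\ge(1-1/e)\,f(\OPT).
\]
It is deterministic and uses $n^{4K}\ell^{O(1)}$ operations and oracle calls, where $K$ depends only on $\gamma$.
\end{theorem}

We begin with the TGA. For any $R\subseteq U$, its table contains a good solution whose labels are close to the line through $(0,0)$ and $(x(R),y(R))$, or else have a correspondingly smaller $x$-coordinate.

\begin{lemma}\label{lem:walk}
Let $\emptyset\ne R\subseteq U$, $X=x(R)$ and $Y=y(R)$. Put $m(x,y)=|y-xY/X|/\sqrt Y$, or $m=0$ if $Y=0$. Let $\beta>0$ satisfy $3\beta+1\le n$. Then the TGA fills a cell $(x,y)$ with
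\[
x+\beta\,m(x,y)\le X+3\beta+1
\qquad\text{and}\qquad
f(G+T[x,y])\ge\Big(1-\frac1e\Big)f(G+R)+\frac1e f(G).
\]
\end{lemma}

\begin{proof}
Let $k=|R|$, $\rho=Y/X\le1$ and $\Psi(x,y)=x+\beta m(x,y)$. Start a walk at $z_0=(0,0)$. In each step, draw $s\in R$ uniformly and independently, and add $(x(s),y(s))$. Write $z_t=(x_t,y_t)$, and let $\tau$ be the first time with $\Psi(z_t)\ge X+2\beta$. This stopping time is bounded, since $x(s)\ge1/n$.

For $s\in R$, both $y(s)$ and $\rho x(s)$ lie between $0$ and $\min\{1,Y\}\le\sqrt Y$. So a step raises $\Psi$ by at most $1+\beta$, and
\[
x_t\le\Psi(z_t)\le X+3\beta+1\le2n\qquad\text{for all }t\le\tau .
\]
By induction, all these $z_t$ are filled cells. It remains to show that one reachable cell has the required value.

We claim that $E[\tau]\ge k$. The increments of $y_t-\rho x_t$ have mean zero and variance
\[
\frac1k\sum_{s\in R}(y(s)-\rho x(s))^2\le\frac1k\sum_{s\in R}\big(y(s)^2+\rho^2x(s)^2\big)\le\frac{Y+\rho^2X}k\le\frac{2Y}k .
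\]
Wald's identities give $E[x_\tau]=X\,E[\tau]/k$ and $E[m(z_\tau)^2]\le2E[\tau]/k$. If $E[\tau]<k$, then $E[\Psi(z_\tau)]<X+\sqrt2\,\beta$, contrary to the definition of $\tau$.

Let $r_t=f(G+R)-f(G+T[z_t])$, where $T$ is the final table. We need an outcome with $r_t\le r_0/e$ for some $t\le\tau$. Since $r_0\ge0$, we may assume that $r_t>0$ in all outcomes and for all $t\le\tau$. A cell does not change after it is processed. So if $s$ is drawn at a time $t<\tau$, then $r_{t+1}\le r_t-f(s\mid G+T[z_t])$. By submodularity and monotonicity, these marginal gains sum over $s\in R$ to at least $r_t$. Given the past, the expectation of $r_{t+1}$ is thus at most $(1-1/k)r_t\le e^{-1/k}r_t$. By Jensen's inequality, $\ln r_t+t/k$ is a supermartingale up to time $\tau$. Hence
\[
E[\ln r_\tau]\le\ln r_0-E[\tau]/k\le\ln r_0-1,
\]
and some outcome has $r_\tau\le r_0/e$.
\end{proof}

The next lemma shows that the labels approximate $c$ and $v$ at any scale $\lambda$ close to $\mu$. This lets the analysis use a scale that the algorithm does not know exactly.

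\begin{lemma}\label{lem:labels}
Let $\mu\le\lambda\le(1+1/J)\mu$, and define $c$ and $v$ from $\xi(s)=\lambda W'(s)$. If $\mu a(s)\le\theta$, then
\[
c(s)/\theta\le x(s)\le c(s)/\theta+2/n .
\]
If in addition $c(s)\le\theta/2$, then
\[
v(s)/d^2-2/n\le y(s)\le v(s)/d^2\le x(s).
\]
\end{lemma}

\begin{proof}
Put $\eta=\eps\theta$. Pointwise,
\[
|\mu\overline W(s)-\xi(s)|\le\mu h+(\lambda-\mu)Ma(s)\le\eta .
\]
So $|\bar c(s)-c(s)|\le\eta$, and $\tilde x$ is within $1/2$ of $nc(s)/\theta$. This gives the bounds on $x(s)$.

Let $c(s)\le\theta/2$. Lemma~\ref{lem:basic} and convexity give $\sqrt{v(s)}\le d\,c(s)/\theta\le d/2$. In particular $v(s)/d^2\le x(s)$. If $\theta>n$, then $v(s)\le4(e^{\theta/2}-1)^2\le d^2e^{-\theta}\le d^2/n$, so $y(s)=0$ satisfies the claim.

If $\theta\le n$, then $\eta\le\eps n$ and $\eta\le\eps d/2$. The two reweightings of the underlying probability space differ by a factor in $[e^{-2\eta},e^{2\eta}]$. A standard deviation is the least $L^2$-distance to a constant, so
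\[
\sqrt{\bar v(s)}\le e^\eta\big(\sqrt{v(s)}+\eta\big)
\qquad\text{and}\qquad
\sqrt{v(s)}\le e^\eta\big(\sqrt{\bar v(s)}+\eta\big).
\]
It follows that $|\sqrt{\bar v(s)}-\sqrt{v(s)}|\le2\eps nd$, and then $|\bar v(s)-v(s)|\le4\eps nd^2=d^2/(4n)$. Thus $\tilde y$ is within $1/2$ of $nv(s)/d^2$, which gives the bounds on $y(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $\ell^{O(1)}$ parameter pairs, and each pair takes $\ell^{O(1)}$ steps for each $G$. This gives the running time.

\medskip\noindent\emph{Step 1: every recorded set is feasible.}
Markov's inequality gives $\Pr[W(s)>2a(s)]\le1/2$. By log-concavity of the tail, $\Pr[W(s)>ta(s)]\le2^{-t/2}$ for $t\ge2$. So replacing any of the weights $W(s)$ by $W'(s)$ changes the probability of any event by at most $n2^{-M/2}\le\zeta$. Since $W'(s)\le\overline W(s)\le W'(s)+h$,
\begin{equation}\label{eq:sandwich}
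\Pr[W(G\cup S)>B]\le\widehat{\Pr}(G,S)\le\Pr[W'(G\cup S)>B-nh]+2\zeta .
\end{equation}
The first inequality proves feasibility. The tail bound also gives
\[
E[W(s);\,W(s)>Ma(s)]\le(M+3)2^{-M/2}a(s)\le a(s)/2,
\]
so that $E[W'(s)]\ge a(s)/2$.

\medskip\noindent\emph{Step 2: the scale.}
Write $O=\OPT$. If $|O|\le4K$, or if all weights in $O$ are constant, then one of the first two lines of the ETGA records a good enough set. Assume that neither holds. Then $\ell\ge n>4K$, and $W'(O)$ has a log-concave density $p$.

Choose $q$ with $\Pr[W'(O)>q]=\alpha$. As $W'(O)$ is stochastically dominated by $W(O)$, we have $q\le B$. Put $\lambda=p(q)/\alpha$ and $\xi(s)=\lambda W'(s)$. The density of $\xi(O)$ at $\lambda q$ equals $\alpha$, so Lemma~\ref{lem:exact} gives
\begin{equation}\label{eq:opt}
\Gamma(O)\le\lambda B+\ln\alpha\qquad\text{and}\qquad v(O)\ge2v_0 .
\end{equation}
Taking $b=0$ in \eqref{eq:sharp} shows $\Gamma(O)\ge0$. Hence $\lambda\ge\ln(1/\alpha)/B\ge\gamma/B\ge2^{-2\ell}$. For $s\in O$ with $\sigma(s)>0$, the density of $W'(s)$ is at most $2/\sigma(s)$, and therefore so is $p$. Hence $\lambda\le2^{2\ell+1}$. Thus \eqref{eq:grid} contains a $\mu$ with $\mu\le\lambda\le(1+1/J)\mu$. By Jensen's inequality and the truncation,
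\begin{equation}\label{eq:cvsa}
\lambda a(s)/2\le c(s)\le\lambda Ma(s)\qquad\text{for all }s.
\end{equation}

\medskip\noindent\emph{Step 3: splitting the optimum.}
We partition $O$ into four sets.
\begin{itemize}
\item $G_1$ consists of $2K$ elements of $O$, chosen one by one with largest marginal gain.
\item $G_2$ consists of the $K$ elements of $O\setminus G_1$ with largest $v(s)$. Put $G=G_1\cup G_2$.
\item $H$ consists of the $K$ elements of $O\setminus G$ with largest $c(s)$.
\item $R=O\setminus(G\cup H)$, which is nonempty.
\end{itemize}
Each $s\in H$ has $f(s\mid G_1)\le f(G_1)/(2K)$, so
\begin{equation}\label{eq:value}
f(G+R)\ge f(O)-f(G)/2 .
\end{equation}

Let $c^*=\max_{s\in R}c(s)$, and let $\theta$ be the power of two with $4c^*\le\theta<8c^*$. By \eqref{eq:cvsa} and the bounds on $\lambda$, this $\theta$ occurs in \eqref{eq:grid}. Since $v(H)\le v(G_2)$, we have $v(G+R)\ge v(O)/2\ge v_0$, and also $v(G+R)\ge v(s)$ for all $s\in H$. We can therefore add the elements of $H$ to $G+R$ one at a time and apply Lemma~\ref{lem:gain} each time. We have $\kappa\,c(H)\ge\kappa K\theta/8\ge15C^2\theta$, so \eqref{eq:opt} yields
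\begin{equation}\label{eq:slack}
\Gamma(G+R)\le\lambda B+\ln\alpha-15C^2\theta .
\end{equation}

\medskip\noindent\emph{Step 4: a cell of high value.}
Consider the iteration of the ETGA for $G$, $\mu$ and $\theta$. For $s\in R$, \eqref{eq:cvsa} gives $\mu a(s)\le2c(s)\le\theta/2$. Lemma~\ref{lem:labels} then gives $0<x(s)\le1/4+2/n\le1/2$ and $y(s)\le x(s)$. Hence $R\subseteq U$. Every $s\in U$ has $c(s)\le\theta x(s)\le\theta/2$, so both parts of Lemma~\ref{lem:labels} apply to all of $U$.

Apply Lemma~\ref{lem:walk} with $\beta=2C$, which is allowed because $n>4K\ge6C+1$. Let $(x,y)$ be the resulting cell, let $S=T[x,y]$, and write $m=m(x,y)$. Then
\begin{equation}\label{eq:cell}
x-X+2Cm\le6C+1 .
\end{equation}
Moreover, by \eqref{eq:value} and $e<3$,
\[
f(G+S)\ge\Big(1-\frac1e\Big)f(O)+\frac{3-e}{2e}f(G)\ge\Big(1-\frac1e\Big)f(O).
\]

\medskip\noindent\emph{Step 5: this cell passes the test.}
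Summing the bounds of Lemma~\ref{lem:labels} over $S$ and over $R$, and using $|R|\le n$, we get
\[
c(S)-c(R)\le\theta(x-X+2),\qquad v(S)\ge d^2y,\qquad v(R)\le d^2(Y+2).
\]
Let $u=(X-x)_+$. If $Y>0$, then $u\le X$ and $Y\le X$ give
\[
(\sqrt Y-\sqrt y)_+\le\frac{(Y-y)_+}{\sqrt Y}\le m+\frac{u\sqrt Y}{X}\le m+\sqrt u .
\]
The resulting bound is trivial if $Y=0$. So in Lemma~\ref{lem:compare} we have $\Delta/d\le\sqrt2+m+\sqrt u$. That lemma and $C\sqrt u\le u/2+C^2/2$ give
\[
\frac{\Gamma(G+S)-\Gamma(G+R)}{\theta}\le\Big(x-X+\frac u2+Cm\Big)+2+3C+\frac{C^2}2 .
\]
The term in parentheses equals $\frac12(x-X+2Cm)$ if $x\le X$, and $x-X+Cm$ otherwise. By \eqref{eq:cell}, it is at most $6C+1$ in both cases. The right-hand side is thus at most $13C^2$, and \eqref{eq:slack} gives
\[
\Gamma(G+S)\le\lambda B+\ln\alpha-2\theta .
\]

Let $S_0$ be the set of distinct elements of $S$. Weights are nonnegative, so $\xi(G+S_0)$ is stochastically dominated by $\xi(G+S)$. Also $\lambda nh\le n\eps\theta\le\theta$. By \eqref{eq:sandwich} and \eqref{eq:sharp},
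\[
\widehat{\Pr}(G,S_0)\le\Pr[\xi(G+S)>\lambda B-\theta]+2\zeta\le\alpha e^{-\theta}+2\zeta\le\alpha .
\]
The last step uses $\theta\ge2^{-3\ell}$, which gives $\alpha(1-e^{-\theta})\ge2^{-4\ell-1}\ge2\zeta$. Hence $G\cup S_0$ is recorded, and its value is $f(G+S)$.
\end{proof}

\section{Uniform Weights with Arbitrary Dispersions}\label{sec:uniform}
Now let $W(s)$ be uniform on $[a(s)-\delta(s),a(s)+\delta(s)]$, with $0\le\delta(s)\le a(s)$. This includes the settings of \cite{DDNNS} and \cite{Yan}. Here the tail oracle is not needed.

\begin{theorem}\label{thm:uniform}
Let the weights be independent and uniform, and let $a(s)$, $\delta(s)$, $B$ and $0<\alpha\le1-\gamma$ be rational numbers given in binary. With a value oracle for $f$, a feasible $(1-1/e)$-approximation can be computed in deterministic polynomial time. No larger constant ratio is possible with polynomially many value queries. For coverage functions, no larger constant ratio is possible in polynomial time unless $\mathrm P=\mathrm{NP}$.
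\end{theorem}

\begin{proof}
We can take $\ell$ linear in the input length, and $W'=W$. Constant weights only shift the argument of a tail query. For a set $A$ of $k\ge1$ elements with positive dispersions, inclusion and exclusion gives
\[
\Pr[W(A)\le b]=\frac1{k!\prod_{s\in A}2\delta(s)}\sum_{I\subseteq A}(-1)^{|I|}\big(b-a(A)+\delta(A)-2\delta(I)\big)_+^k .
\]
For $k\le4K$ this has constantly many terms. So all tail queries, convolutions and feasibility tests are exact computations with rationals of polynomial length.

The labels require only approximations. If $\theta\le n$, all exponents are polynomially bounded and $d\ge\theta\ge2^{-3\ell}$, so polynomially many bits of precision suffice. If $\theta>n$, only $\bar c(s)$ is needed. We then factor out the largest exponential that has positive probability. The remaining sum lies between that probability and $1$, so again polynomially many bits suffice. Theorem~\ref{thm:main} gives the first claim.

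For the lower bounds, take $a(s)=1$, $\delta(s)=1/(3n)$ and $B=k+1/2$ for an integer $k$. The feasible sets are exactly those with at most $k$ elements. For this cardinality constraint, the two claims are the theorems of Nemhauser and Wolsey \cite{NW} and of Feige \cite{Feige}.
\end{proof}

Finally, we consider the benchmark of \cite{DDNNS,Yan}. Let $\OPT_d$ maximize $f$ subject to $a(S)\le B$. Put $\delta=\max_s\delta(s)$ and $\eta=(2\delta\ln(1/\alpha)/B)^{1/4}$.

\begin{theorem}\label{thm:det}
Suppose that every single element is feasible and that $0<\eta\le1/3$. Then $O(n^3)$ value queries suffice to find a feasible set of value at least $\frac12(1-\eta)f(\OPT_d)$. For fixed $\alpha$ and $\delta$ and $B=\omega(1)$, this ratio is $1/2-o(1)$. For $\alpha<1/2$, no ratio above $1/2$ is possible, however large $B$ is.
\end{theorem}

\begin{proof}
Let $B'=(1-\eta^2)B$. If $a(S)\le B'$, then $\sum_{s\in S}\delta(s)^2\le\delta B$, and Hoeffding's inequality gives $\Pr[W(S)>B]\le\exp(-\eta^4B/(2\delta))=\alpha$.

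For each threshold $t\in\{a(s):s\in V\}$, order the elements with $a(s)\le t$ greedily by marginal gain per expected weight. Record every set of expected weight at most $B'$ that consists of a prefix of such an order and at most one more element. Record all singletons too, and return the best recorded set.

We may assume that every recorded set has value less than $f(\OPT_d)/2$. Then $|\OPT_d|\ge2$. Let $o\in\OPT_d$ have the largest expected weight, and put $D=\OPT_d\setminus\{o\}$.

Suppose that $a(o)\le(1-\eta)B$, and take $t=a(o)$. If a prefix $P$ has $a(P)\le B'-a(o)$, then $P\cup\{o\}$ is recorded. Hence
\[
\sum_{s\in D}f(s\mid P)\ge f(\OPT_d)-f(P\cup\{o\})>f(\OPT_d)/2 .
\]
So there is a next element, and its gain per expected weight is at least $f(\OPT_d)/(2(B-a(o)))$. The first prefix with $a(P)>B'-a(o)$ has $a(P)\le B'$ and is recorded. Its value is at least
\[
\frac{B'-a(o)}{2(B-a(o))}\,f(\OPT_d)\ge\frac{1-\eta}2\,f(\OPT_d).
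\]

Otherwise $a(D)<\eta B$, and $f(D)\ge f(\OPT_d)-f(\{o\})>f(\OPT_d)/2$. Take $t=\max_{s\in D}a(s)$, and let $P$ be the longest prefix with $a(P)\le B'$. Either $P\supseteq D$, and we are done, or $a(P)>(1-\eta-\eta^2)B$. By submodularity, appending the next element $s$ to a prefix $P'$ multiplies $(f(D)-f(P'))_+$ by at most $e^{-a(s)/a(D)}$. Hence
\[
f(P)\ge\big(1-e^{-(1-\eta-\eta^2)/\eta}\big)f(D)\ge(1-\eta)f(D),
\]
where the last step uses $\eta\le1/3$.

For the upper bound, take $f(S)=|S|$ and two elements of mean $B/2$ and dispersion $\delta\le B/2$. Each is feasible alone, and together they exceed $B$ with probability $1/2$.
\end{proof}

\section{Conclusion}
For independent nonnegative log-concave weights, monotone submodular maximization under a chance constraint has the approximation threshold $1-1/e$, the same as for deterministic weights. The threshold is attained by a deterministic algorithm that respects both the budget and the probability. The main open question is whether the enumeration can be reduced enough to make the algorithm practical. Our proof also does not cover dependent weights or tolerances $\alpha$ that tend to $1$.

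\end{document}
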